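# The Optimal Threshold for Exact $l_1$ Tomography with Random Rays and Random Spike Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slowness model on a grid of $n$ cubic cells is fitted, in a weighted $l_1$ norm, to travel times along $m$ independent random straight rays. A fraction $\eta$ of the data carry spike errors of arbitrary size, with random positions and signs. We consider all ray densities and weights that are bounded above and below. In dimension three or more, the best threshold for exact recovery is shown to be the Donoho–Tanner threshold $\rho(\eta)$ of a dense Gaussian matrix. If $n/m$ tends to a positive limit below $\rho(\eta)$, an explicit density and weight give exact recovery with probability tending to one. If the limit is above $\rho(\eta)$, every choice fails. For uniform rays and unit weights, a constant number of rays per cell suffices. In the plane, by contrast, the number of rays required is of order $n\log n$.

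**Key Words.** $l_1$ regression, tomographic inversion, spike errors, exact recovery, phase transition, universality

**Subject Classification.** AMS/MOS: 44A12, 60B20, 62F35, 90C05.

## 1. Introduction

Linearized travel time tomography leads to the fitting problem

$$\min_{x\in\Re^n}\ \sum_{i=1}^m w_i\,|a_i^Tx-b_i|. \tag{1.1}$$

Here $x$ lists the slownesses of $n$ cells, $a_i$ lists the lengths of the $i$th ray in these cells, $b_i$ is a measured time, and $w_i>0$ is a weight. The $l_1$ norm is chosen because it can ignore gross errors [9], [19]. For example, Li [21] added four large spikes to a synthetic profile with 136 cells. The $l_1$ solution reproduced the model, whereas least squares destroyed it.

This experiment raises a quantitative question. How many rays per cell are needed to remove a given fraction $\eta$ of spikes exactly?

The answer is known when the $a_i$ are independent standard Gaussian vectors. Let $\xi$ be a standard normal variable, and put

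$$H_\tau(t)=t^2-(|t|-\tau)_+^2,\qquad \rho(\eta)=\max_{\tau\ge0}\,\{(1-\eta)\,\mathbb EH_\tau(\xi)-\eta\tau^2\}. \tag{1.2}$$

Recovery succeeds asymptotically if $n/m<\rho(\eta)$ and fails if $n/m>\rho(\eta)$. This is the Donoho–Tanner transition [13], [2], written for the decoding problem of [6].

A ray matrix is sparse, nonnegative and ill conditioned. In dimension $d$, each row is determined by only $2d-2$ numbers. We show that the curve (1.2) governs it nevertheless. Assume independent random straight rays, spikes with independent random positions and signs, and a ray density and weights that are bounded above and below. Then the following hold with probability tending to one.

1. If $d\ge3$ and $n/m\to\alpha\in(0,\rho(\eta))$, an explicit density and weight give exact recovery. Uniform rays with unit weights do so if $\alpha<c_d\,\rho(\eta)$.
2. If $d\ge3$ and $n/m\to\alpha>\rho(\eta)$, recovery fails for every density and weight.
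3. If $d=2$, recovery fails when $m=o(n\log n)$ and succeeds when $m/(n\log n)\to\infty$.

For instance, $\rho(0.1)\approx0.671$. On a fine three-dimensional grid with one datum in ten wrong, 1.5 suitably distributed and weighted rays per cell are enough, and 1.48 are not.

The closest earlier guarantees known to us come from $l_1$ subspace embeddings [27], [11]. With the bound (2.3) below, they give recovery from $O(n\log n)$ rays. Universality of the Gaussian threshold is known for matrices with independent entries [4], [25]. Results for dependent entries assume nearly Gaussian linear forms [24], or correlations of size $n^{-1/2+o(1)}$ [15], [29], and they describe average errors rather than exact recovery. In tomography, a coordinate of $a_i$ is nearly always zero, and two crossing rays have correlation of order $n^{-1/d}$. Phase transitions in tomography have been studied for sparse images [12], [18]. Here the image is arbitrary.

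In §2 we derive three estimates from the geometry of lines. In §3 we use them to study random functions in the range of the ray transform. The recovery theorems are proved in §4, and the plane is treated in §5.

## 2. The Tomographic Model

Divide $[0,1]^d$ into $n=N^d$ cubic cells of side $h=1/N$. Let $\mu$ be the motion-invariant measure on the lines meeting the cube, normalized to be a probability. For a line $z$, let $a_j(z)$ be its length in cell $j$.

A *design* consists of a probability measure $d\nu=\omega\,d\mu$ and a weight function $w$. Both may depend on $N$. The design is *admissible* if $\Lambda^{-1}\le\omega,w\le\Lambda$ with $\Lambda$ independent of $N$. All designs below are admissible.

The rays $z_1,\dots,z_m$ are independent with law $\nu$. In (1.1) we take

$$a_i=a(z_i),\qquad w_i=w(z_i),\qquad b_i=a_i^Tx^*+e_i.$$

The signs $\sigma_i=\operatorname{sgn}e_i$ are independent of each other and of the rays. They equal $1,-1,0$ with probabilities $\eta/2,\eta/2,1-\eta$, where $0<\eta<1$ is fixed. The sizes of the nonzero errors are unrestricted. *Exact recovery* means that $x^*$ is the only solution of (1.1).

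Limits are taken as $N\to\infty$ with all other parameters fixed. Constants $c,C$ do not depend on $N$.

Let $\mathcal E\subset L^2(\nu)$ be the space of functions $u(z)=w(z)a(z)^Tx$. The directional derivative of (1.1) at $x^*$ is $mF(u)$, where

$$F(u)=\frac1m\Big(\sum_{\sigma_i=0}|u(z_i)|-\sum_i\sigma_iu(z_i)\Big). \tag{2.1}$$

Thus $x^*$ is a solution if and only if $F\ge0$ on $\mathcal E$. Recovery is exact if $F(u)>0$ for all $u\ne0$; the map $x\mapsto u$ is injective by Lemma 2.

We write $\|\cdot\|_q$ for the norm of $L^q(\nu)$, omitting $q=2$, and $P$ for the orthogonal projector onto $\mathcal E$. Define $\varphi_z\in\mathcal E$ by $\langle\varphi_z,u\rangle=u(z)$ for $u\in\mathcal E$. Then $\int\varphi_z\otimes\varphi_z\,d\nu=I$.

For a bounded function $p$, let $T_p$ be the operator $u\mapsto P(pu)$ on $\mathcal E$. Let $M$ be the integral operator on $L^2(\nu)$ with kernel $M(z,z')=\langle\varphi_z,\varphi_{z'}\rangle^2/n$. It is positive semidefinite, since

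$$n\langle p,Mp\rangle=\|T_p\|_{HS}^2, \tag{2.2}$$

where $HS$ denotes the Hilbert–Schmidt norm.

We use the following result of Drury [14] and Christ [8]. Here $Xf(z)$ is the integral of $f$ along $z$.

**THEOREM 1.** *If $1\le q\le d+1$ and $d/r=1+(d-1)/q$, then $\|Xf\|_{L^q(\mu)}\le C\|f\|_{L^r(\Re^d)}$.*

**LEMMA 2.** *For $d\ge2$, the space $\mathcal E$ has dimension $n$, and there is a constant $\kappa=\kappa(d,\Lambda)$ such that*

$$\|\varphi_z\|^2\le\kappa n\quad\text{for all }z. \tag{2.3}$$

*For $d\ge3$ and $\delta=1/(2d+2)$, we also have*

$$\|u\|_4^4\le Cn^{1-\delta}\|u\|^4\qquad(u\in\mathcal E), \tag{2.4}$$

$$\|Mp\|^2\le C\Big(\int p\,d\nu\Big)^{1+\delta}\qquad(0\le p\le1). \tag{2.5}$$

*Proof.* Let $f$ be the step function with cell values $x$, so that $u=wXf$. The classical formulas for the ray transform are

$$\int(Xf)^2d\mu=c\iint\frac{f(y)f(y')}{|y-y'|^{d-1}}\,dy\,dy'=c'\int\frac{|\hat f(k)|^2}{|k|}\,dk.$$

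The transform $\hat f$ is a function of periodic modulus multiplied by $\prod_l\sin(hk_l/2)/(hk_l/2)$. Hence the period cube $|k|_\infty\le\pi/h$ carries at least $(2/\pi)^{2d}$ of its energy. It follows that

$$\|u\|^2\ge ch\|f\|_{L^2}^2=ch^{d+1}|x|^2. \tag{2.6}$$

Since $|a(z)|^2\le dh$, this proves the first two assertions.

Let $d\ge3$. Apply Theorem 1 with $q=4$ and $r=4d/(d+3)\ge2$. Step functions satisfy $\|f\|_{L^r}\le h^{(3-d)/4}\|f\|_{L^2}$. With (2.6) we obtain $\|u\|_4^4\le Ch^{1-d}\|u\|^4$, which implies (2.4).

For (2.5), put

$$s=\int p\,d\nu,\qquad B_{jk}=\int pw^2a_ja_k\,d\nu,\qquad t_j=h^{-d}\int pw^2a_j\,d\nu.$$

Index the cells by lattice points and fix $j$. Consider the shell $r\le1+|j-k|<2r$, where $r=1,2,4,\dots$. The bound $a_k\le Ch$ and the double integral above give

$$B_{jk}\le Ch^{d+1}\min(t_j,r^{1-d}).$$

A line has length at most $Crh$ in the shell, so the sum of $B_{jk}$ over the shell is at most $Crh^{d+1}t_j$. Because $d\ge3$,

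$$\sum_kB_{jk}^2\le Ch^{2d+2}\,t_j\sum_r\min(rt_j,r^{-1})\le Ch^{2d+2}\,t_j^{3/2}.$$

By (2.6), $\|T_p\|_{HS}\le Ch^{-d-1}\|B\|_{HS}$. Therefore $\langle p,Mp\rangle\le C\int t^{3/2}$, where $t$ is the step function with values $t_j$.

Clearly $\int t\le Cs$. The dual of Theorem 1 with $q=2$ gives $\|t\|_{L^{2d/(d-1)}}\le Cs^{1/2}$. Hölder's inequality now yields $\int t^{3/2}\le Cs^{1+\delta}$. Finally, the row integrals of $M$ are at most $\kappa$, so $\|Mp\|^2\le\kappa\langle p,Mp\rangle$. ∎

Applying (2.4) to $\varphi_z$ gives

$$\sup_z\|M(z,\cdot)\|^2\le Cn^{1-\delta},\qquad \|M\|_{HS}^2\le Cn^{1-\delta}. \tag{2.7}$$

Any constant $\kappa$ in (2.3) is at least one. It can be brought close to one by leverage sampling, as in [10]. Fix $\vartheta>0$ and set

$$\Sigma=\int aa^Td\mu,\qquad \omega(z)=\frac{a(z)^T\Sigma^{-1}a(z)/n+\vartheta}{1+\vartheta},\qquad w=\omega^{-1/2}. \tag{2.8}$$

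This design is admissible, by (2.3) for the uniform design. It satisfies $\|\varphi_z\|^2=a^T\Sigma^{-1}a/\omega$, so we may take $\kappa=1+\vartheta$.

## 3. Properties of Random Fields

In §3 and §4 we assume $d\ge3$ and $n/m\to\alpha\in(0,\infty)$. The geometry enters only through (2.3)–(2.5). Write

$$\varphi_i=\varphi_{z_i},\qquad S=\frac1m\sum_i\varphi_i\otimes\varphi_i.$$

We first bound $S$ without a logarithmic loss. The moving barrier comes from [3], and the potential $\operatorname{tr}A^{-q}$ from [1], [20]. Those papers select vectors adaptively. We must show that an independent sample needs no selection.

**LEMMA 3.** *For every $k$ there is $C_k$, independent of $\alpha$, such that $\Pr(\|S\|>2+C_kn/m)\le n^{-k}$ for large $N$. Since $\|S\|\le\kappa n$ always, every moment of $\|S\|$ is bounded.*

*Proof.* Put $v_i=\varphi_i/\sqrt n$. Fix a large integer $q$ and let $A_0=4q\kappa I$. Given $A_t$, put $W_t=(A_t+2I/n)^{-1}$. *Accept* $v=v_{t+1}$ if $\langle v,W_tv\rangle\le1/(2q)$, and in that case set $A_{t+1}=W_t^{-1}-v\otimes v$. Otherwise set $A_{t+1}=W_t^{-1}$. Every $A_t$ is positive definite. If all vectors are accepted, then $\|S\|\le2+4q\kappa n/m$.

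For an accepted vector, $x=W_t^{1/2}v$ satisfies $(I-x\otimes x)^{-q}\le I+2q\,x\otimes x$. The Lieb–Thirring inequality $\operatorname{tr}(W^{1/2}BW^{1/2})^q\le\operatorname{tr}W^qB^q$ gives

$$\operatorname{tr}A_{t+1}^{-q}\le\operatorname{tr}W_t^q+2q\langle v,W_t^{q+1}v\rangle.$$

This also holds for a rejected vector. By convexity,

$$\operatorname{tr}A_t^{-q}\ge\operatorname{tr}W_t^q+(2q/n)\operatorname{tr}W_t^{q+1}.$$

Hence $\operatorname{tr}A_t^{-q}$ is a nonnegative supermartingale, and

$$\Pr\big(\max_t\|A_t^{-1}\|>n^{\delta/8}\big)\le n^{1-q\delta/8}.$$

Now fix $y$ with $\|y\|^2\le\kappa$. Put $Y_t=\langle y,A_t^{-1}y\rangle$, so that $Y_0\le1/(4q)$. Let $J_t=2\langle W_ty,v_{t+1}\rangle^2$ on acceptance, and $J_t=0$ otherwise. The Sherman–Morrison formula gives

$$Y_{t+1}-Y_t\le J_t-\frac2n\|W_ty\|^2\le J_t-\mathbb E(J_t\mid v_1,\dots,v_t).$$

Stop when $Y_t>1/(2q)$ or $\|A_t^{-1}\|>n^{\delta/8}$. Before that time, $J_t\le b:=1/(2q^2)$ by Cauchy–Schwarz. By (2.4), the conditional variances of the $J_t$ sum to at most $V=Cn^{-\delta/2}$.

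Freedman's inequality [17] bounds the probability that such a martingale reaches a level $a$ by $(eV/(ab))^{a/b}$. Taking $a=1/(4q)$, we find

$$\Pr\big(Y_t>1/(2q)\big)\le C_qn^{-q\delta/4}+n^{1-q\delta/8}.$$

Apply this with $y=v_{t+1}$, which is independent of $A_t$. It bounds the probability of rejecting $v_{t+1}$. Sum over $t$ and take $q$ large. ∎

Let $g$ be a standard Gaussian vector of any finite dimension. We use the Gaussian Poincaré inequalities [26]

$$\mathbb E|f(g)-\mathbb Ef(g)|^r\le C_r\,\mathbb E|\nabla f(g)|^r\qquad(r\ge2,\ C_2=1).$$

Suppose $U(g)\in\mathcal E$ is odd in $g$ and has Lipschitz constant $L/\sqrt n$. Then $U$ has mean zero and covariance at most $L^2I/n$. In particular $\mathbb E\|U\|^2\le L^2$, and all moments of $U(z)$ are bounded uniformly in $z$.

Define

$$\mathcal B=\{u\in\mathcal E:\|u\|_1\le1\},\qquad \|U\|_*=\sup_{u\in\mathcal B}\langle U,u\rangle.$$

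Note that $\|Pf\|_*\le\|f\|_\infty$.

The next lemma will turn a mean square estimate into exact recovery. Repeated truncation is taken from Kashin representations [22]. The uncertainty principle assumed there fails here, because one cell meets a vanishing fraction of the rays. We use (2.5) in its place.

**LEMMA 4.** *For all $L,\tau>0$ there is $C$ such that, for large $N$, every odd map $U$ into $\mathcal E$ with Lipschitz constant $L/\sqrt n$ satisfies*

$$\mathbb E\|U\|_*\le\tau+C\,(\mathbb E\|U\|^2)^{1/2}.$$

*Proof.* It suffices to find $\epsilon>0$ such that $\mathbb E\|U\|^2\le\epsilon$ implies $\mathbb E\|U\|_*\le\tau$. The general case follows by scaling $U$ down.

Put $\tau_j=2^{-j-2}\tau$, $U_0=U$, and

$$U_{j+1}=P\big[\operatorname{sgn}(U_j)(|U_j|-\tau_j)_+\big].$$

Each $U_j$ is odd and $L/\sqrt n$-Lipschitz, and $\|U_j-U_{j+1}\|_*\le\tau_j$. Let

$$p_j(z)=\Pr(|U_j(z)|>\tau_j/2),\qquad s_j=\int p_j\,d\nu.$$

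We only consider $j=O(\log\log n)$, so that $\tau_j^{-1}=n^{o(1)}$.

Let $\chi_j(t)$ be $0$ for $|t|\le\tau_j/2$, $1$ for $|t|\ge\tau_j$, and linear in between. Cauchy–Schwarz gives

$$|\nabla U_{j+1}(z)|^2\le L^2Y,\qquad Y=\big(M\chi_j(U_j)\big)(z).$$

The mean of $Y$ is at most $Mp_j(z)$. By (2.7), its Lipschitz constant is at most $C\tau_j^{-1}n^{-\delta/2}$. Two applications of the Poincaré inequalities give, for fixed $q\ge2$,

$$\mathbb E|U_{j+1}(z)|^{2q}\le C_q\big(Mp_j(z)+n^{-\delta/3}\big)^q.$$

Take $q$ large. Markov's inequality and the bound $\min\{1,(x+y)^q\}\le4x^2+(2y)^q$ yield

$$p_{j+1}\le C16^j(Mp_j)^2+n^{-20}.$$

Hence, by (2.5),

$$s_{j+1}\le C16^js_j^{1+\delta}+n^{-20},\qquad s_0\le64\epsilon/\tau^2.$$

Choose $A\ge1$ large and then $\epsilon$ small. Induction gives

$$s_j\le\max\{\exp(-A(1+\delta/2)^j),\,2n^{-20}\},$$

because this bound implies $C16^js_j^{\delta/2}\le1/2$. Thus $s_J\le2n^{-20}$ for some $J=O(\log\log n)$.

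The fourth moments of $U_J(z)$ are bounded, so $\mathbb E\|U_{J+1}\|^2\le Cs_J^{1/2}$. By (2.3), $\mathbb E\|U_{J+1}\|_\infty=o(1)$. Therefore $\mathbb E\|U\|_*\le\sum_j\tau_j+o(1)\le\tau$. ∎

We next need an elementary concentration fact. Let $d_H$ denote Hamming distance. Suppose a function $\Phi$ of $m$ independent variables changes by at most $C(d_H/m)^{1/2}$ between any two points of a set $\mathcal G$. On $\mathcal G$, it is within $\epsilon$ of its infimal convolution with $C^2d_H/(\epsilon m)$. The bounded differences inequality [5] therefore gives a number $\bar\Phi$ with

$$\Pr\big(\mathcal G\cap\{|\Phi-\bar\Phi|>2\epsilon\}\big)\le2e^{-c\epsilon^4m}. \tag{3.1}$$

Let $D=(D_1,\dots,D_m)$ have independent components and be independent of $g$. Each $D_i$ consists of the ray $z_i$ and a label. We call $U(D,g)\in\mathcal E$ a *regular field* if it is odd in $g$ and

$$\|U(D,g)-U(D',g')\|\le C\big(1+\|S(D)\|+\|S(D')\|\big)\,\frac{|g-g'|+d_H(D,D')^{1/2}}{\sqrt n}.$$

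The value of a regular field on a typical line is nearly Gaussian.

**LEMMA 5.** *Let $U$ be regular and $v(z)=\mathbb EU(z)^2$. Uniformly over functions $\psi(t,z)$ that are even and 1-Lipschitz in $t$,*

$$\int\mathbb E\psi(U(z),z)\,d\nu=\int\mathbb E\psi\big(\sqrt{v(z)}\,\xi,z\big)\,d\nu+o(1).$$

*Proof.* Let $\mathcal G=\{\|S\|\le C_0\}$ with $C_0$ large. By Lemma 3, its complement contributes $o(1)$ to the expectations below. Let $C_D$ be the covariance of $U$ given $D$, and let $v_D(z)$ be the conditional variance of $U(z)$.

First fix $D\in\mathcal G$ and take expectations over $g$. Let $f(t,z)$ be odd in $t$, with its first two $t$-derivatives bounded. Put

$$b(z)=\mathbb Ef'(U(z),z),\qquad p=f'(U)-b,\qquad R=P[f(U)-bU].$$

The centered random function $p$ is bounded, and it is $C/\sqrt n$-Lipschitz as a map into $L^2(\nu)$. Its covariance thus has trace at most $C$ and norm at most $C/n$. By (2.7),

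$$\mathbb E\langle p,Mp\rangle\le\|M\|_{HS}\,\|\operatorname{Cov}p\|_{HS}\le Cn^{-\delta/2}.$$

The field $R$ is odd and $\nabla R=T_p\nabla U$. The Poincaré inequality and (2.2) give $\mathbb E\|R\|^2\le Cn^{-\delta/2}$. Pairing $R$ with $U$, we obtain

$$\int\mathbb E\,[Uf(U)-v_Df'(U)]\,d\nu=O(n^{-\delta/4}). \tag{3.2}$$

Where $v_D(z)\ge\epsilon^2$, choose $f$ as the bounded solution of Stein's equation

$$v_Df'(t)-tf(t)=\psi(t,z)-\mathbb E\psi(\sqrt{v_D}\,\xi,z).$$

It is odd, with $|f'|\le1/\epsilon$ and $|f''|\le2/\epsilon^2$ [7, Lemma 2.4]. Elsewhere put $f=0$; there the two expectations of $\psi$ differ by at most $2\epsilon$. Since $\epsilon$ is arbitrary, (3.2) proves the assertion conditionally on $D$, with $v_D$ in place of $v$.

It remains to show that $\mathbb E\|v_D-v\|_1\to0$. For $|p|\le1$ put

$$\Phi_p(D)=\int pv_D\,d\nu=\operatorname{tr}(T_pC_D).$$

By regularity, (3.1) applies to each $\Phi_p$. On $\mathcal G$ we have $\|C_D\|_{HS}\le C/\sqrt n$, so $\Phi_p$ is $C$-Lipschitz in $p$ for the seminorm $\langle p,Mp\rangle^{1/2}$.

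By (2.7), only $o(n)$ eigenvalues of $M$ exceed $\epsilon^2$. The set $\{|p|\le1\}$ therefore has a $C\epsilon$-net of size $e^{o(n)}$ in this seminorm. Apply (3.1) on the net. For an independent copy $D'$ of $D$, with probability $1-o(1)$,

$$\|v_D-v_{D'}\|_1=\sup_{|p|\le1}\big(\Phi_p(D)-\Phi_p(D')\big)\le C\epsilon.$$

The left side has bounded moments. Taking expectations and using Jensen's inequality completes the proof. ∎

The last lemma is a discrete analogue of the variance formula for a Skorohod integral. Let $O_1,\dots,O_m$ be independent observations, with $O_i$ containing $z_i$. Further independent randomness is allowed. Let $\mathbb E_i$ integrate out $O_i$, and put $\Delta_i=I-\mathbb E_i$. Bessel's inequality gives

$$\|\mathbb E_i(y\varphi_i)\|^2\le\mathbb E_iy^2. \tag{3.3}$$

**LEMMA 6.** *Suppose that $|y_i|\le C$ and $\mathbb E(\Delta_jy_i)^2\le C/m$ for $j\ne i$. Put $Z=m^{-1}\sum_i\Delta_i(y_i\varphi_i)$. For every deterministic symmetric $Q$ with $\|Q\|\le C$,*

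$$\mathbb E\langle Z,QZ\rangle=\frac1{m^2}\sum_i\mathbb E\,[y_i^2\langle\varphi_i,Q\varphi_i\rangle]+o(1).$$

*Proof.* By (3.3), the diagonal terms give the displayed sum with error $O(\sqrt n/m)$. The $\Delta_i$ are commuting self-adjoint projections. Hence, for $i\ne j$,

$$\mathbb E\langle\Delta_i(y_i\varphi_i),Q\Delta_j(y_j\varphi_j)\rangle=\mathbb E\,[(\Delta_jy_i)(\Delta_iy_j)\langle\varphi_i,Q\varphi_j\rangle].$$

Apply Hölder's inequality with exponents $2,4,4$, and use (2.4) for the last factor. The absolute value is at most $Cm^{-1/2}m^{-1/4}n^{(3-\delta)/4}=o(1)$. ∎

## 4. Recovery Properties

The function in (1.2) has two variational forms:

$$H_\tau(t)=\min_y\,\big(2\tau|t+y|+y^2\big)=\max_{|\lambda|\le1}\,\big(2\tau\lambda t-\tau^2\lambda^2\big). \tag{4.1}$$

The first will give recovery and the second will give failure.

We realize the data as independent observations $O_i=(D_i,g_i)$. The label in $D_i$ records whether datum $i$ is a spike, and a spike has sign $\sigma_i=\operatorname{sgn}g_i$. Fix a small $\beta>0$. For a spike, let $\theta_i$ be $g_i/\beta$ truncated to $[-1,1]$; otherwise let $\theta_i=0$. Put

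$$V=\frac1m\sum_i(\sigma_i-\theta_i)\varphi_i.$$

Then

$$\mathbb E\|V\|^2\le C\beta,\qquad \lim_{\beta\to0}\limsup_{N\to\infty}\mathbb E\|V\|_*=0. \tag{4.2}$$

The first bound follows from independence and (2.3). For the second, condition on $D$ and the $|g_i|$. Replacing the remaining random signs by Gaussian variables costs at most a factor $\sqrt{\pi/2}$. The resulting field has Lipschitz constant at most $(\|S\|/m)^{1/2}$, whatever $\beta$ is. Lemmas 3 and 4 now apply.

Let $G\in\mathcal E$ be a centered Gaussian vector with covariance $I/n$, independent of the data. We record one standard comparison. Let $L(u)=m^{-1}\sum_{i\in I}\ell_i(u(z_i))$, where the $\ell_i$ are 1-Lipschitz, vanish at zero, and are independent of each other and of the rays. For a fixed bounded function $J$ on $\mathcal B$,

$$\mathbb E\sup_{\mathcal B}\,(\mathbb EL-L-J)\le\mathbb E\sup_{u\in\mathcal B}\,\big(\gamma\langle G,u\rangle-J(u)\big). \tag{4.3}$$

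Here $\gamma$ is any function of the rays in $I$ with $\gamma^2\ge2\pi\|S_I\|n/m$, and $S_I$ is their contribution to $S$.

To see this, symmetrize and remove the $\ell_i$ by the contraction principle, which permits the additive term $J$ [23]. Then replace the signs by Gaussian variables. The resulting vector has conditional covariance $2\pi S_I/m\le\gamma^2I/n$. Jensen's inequality gives (4.3).

We can now prove the two main theorems. Both use leave-one-out comparisons, a device familiar from robust regression [16].

**THEOREM 7.** *Let $d\ge3$, let the design be admissible and satisfy (2.3), and let $n/m\to\alpha$ with $0<\kappa\alpha<\rho(\eta)$. There is $c>0$ such that, with probability tending to one,*

$$F(u)\ge c\|u\|_1\quad\text{for all }u\in\mathcal E. \tag{4.4}$$

*On this event recovery is exact. If arbitrary further errors $e_i'$ are added to the data, every solution $\hat x$ of (1.1) satisfies*

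$$\int|a^T(\hat x-x^*)|\,d\mu\le\frac Cm\sum_i|e_i'|.$$

*Proof.* Let $\tau>0$ attain the maximum in (1.2). Choose $\zeta>0$ with

$$c_0:=\frac{\rho(\eta)-\zeta-\kappa\alpha}{2\tau}>0.$$

Label the correct data at random as *ordinary* or *reserved*, so that each datum is reserved with probability $\zeta$. Write $F=F_1+F_2$, where $F_2\ge0$ consists of the reserved terms. Put $\tilde F=F_1+\langle V,\cdot\rangle$, which is $F_1$ with $\theta_i$ in place of $\sigma_i$. Define

$$R=\max(1,\sqrt\kappa/c_0),\qquad U=\arg\min_{u\in\mathcal E}\ \Big\{R\tilde F(u)+\tfrac12\|u-G\|^2\Big\}.$$

Since $\tilde F$ is convex and positively homogeneous,

$$\langle G-U,u\rangle\le R\tilde F(u)\quad\text{for all }u,\text{ with equality at }u=U. \tag{4.5}$$

*Step 1: stability.* Include the standardized coordinates of $G$ in $g$. The field $U$ is the proximal map of an even convex function, evaluated at $G+(R/m)\sum\theta_i\varphi_i$. It is therefore odd, with the Lipschitz bound in $g$ required for regularity.

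Changing $k$ components of $D$ changes the objective by a function with Lipschitz constant at most $R(\|S(D)\|^{1/2}+\|S(D')\|^{1/2})\sqrt{k/m}$. By strong convexity, $U$ moves by no more than this. Thus $U$ is regular.

Let $U_{-i}$ be the minimizer with term $i$ deleted. In the same way,

$$\|U-U_{-i}\|\le R\sqrt{\kappa n}/m.$$

Put $r_i=U_{-i}(z_i)$ and $y_i=U(z_i)-r_i$. Then $|y_i|\le C$. Moreover,

$$\sum_i(U-U_{-j})(z_i)^2\le m\|S\|\,\|U-U_{-j}\|^2\le C\|S\|.$$

By symmetry, $\mathbb E(\Delta_jU(z_i))^2\le C/m$ for $j\ne i$. The same bound holds for $r_i$, by deleting term $j$ from $U_{-i}$ and using the independence of $z_i$. Hence the $y_i$ satisfy the hypotheses of Lemma 6.

*Step 2: the influence of a datum on its own fitted value.* Let $C_U$ be the covariance of $U$, and let $v(z)=\mathbb EU(z)^2$. By regularity and Lemma 3, $\|nC_U\|\le C$. For $\epsilon>0$ put

$$Q=(nC_U+\epsilon^2I)^{1/2},\qquad s(z)=(v(z)+\kappa\epsilon^2)^{1/2},\qquad \bar s=\int s\,d\nu.$$

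Then $\langle\varphi_z,Q\varphi_z\rangle\le\|\varphi_z\|\,\|Q\varphi_z\|\le\sqrt\kappa\,n\,s(z)$. Integrating gives

$$\mathbb E\langle U,Q^{-1}U\rangle\le\frac{\operatorname{tr}Q}n\le\sqrt\kappa\,\bar s.$$

Let $Y=\mathbb E[y_1^2/s(z_1)]$, and form $Z$ in Lemma 6 from the variables $y_i/s(z_i)$. That lemma gives

$$\mathbb E\langle Z,QZ\rangle\le\sqrt\kappa\,\alpha Y+o(1).$$

Since $U_{-1}$ does not depend on $O_1$, symmetry and (3.3) give

$$\mathbb E\langle U,Z\rangle=\mathbb E\big\langle U-U_{-1},\,\Delta_1\big(y_1\varphi_1/s(z_1)\big)\big\rangle=Y+o(1).$$

Cauchy–Schwarz now yields $Y^2\le\kappa\alpha\bar sY+o(1)$. Hence

$$Y\le\kappa\alpha\bar s+o(1). \tag{4.6}$$

*Step 3: the field $U$ tends to zero.* Write $s=s(z_1)$. If datum 1 is ordinary, (4.1) gives

$$2\tau|r_1+y_1|+y_1^2/s\ge sH_\tau(r_1/s).$$

If it is a spike, then

$$-2\tau\theta_1(r_1+y_1)+y_1^2/s\ge-2\tau\theta_1r_1-\tau^2s.$$

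The label and $\theta_1$ are independent of $(r_1,z_1)$, and $\mathbb E\theta_1=0$. Therefore

$$2\tau\,\mathbb E\tilde F(U)+Y\ge(1-\eta-\zeta)\,\mathbb E[sH_\tau(r_1/s)]-\eta\tau^2\bar s.$$

The function $t\mapsto sH_\tau(t/s)$ is even and $2\tau$-Lipschitz. We may replace $r_1$ by the value of $U$ on an independent line, at a cost $o(1)$. Lemma 5 and the bound $|s-\sqrt v|\le\sqrt\kappa\,\epsilon$ then give

$$\mathbb E[sH_\tau(r_1/s)]\ge\bar s\,\mathbb EH_\tau(\xi)-2\tau\sqrt\kappa\,\epsilon-o(1).$$

Use (4.6) and $\mathbb EH_\tau(\xi)\le1$. Letting $N\to\infty$ and then $\epsilon\to0$, we obtain

$$\mathbb E\tilde F(U)\ge c_0\int\sqrt v\,d\nu-o(1).$$

On the other hand, $\mathbb E\langle G,U\rangle\le\sqrt\kappa\int\sqrt v\,d\nu$. The equality in (4.5) and the choice of $R$ imply

$$\mathbb E\|U\|^2=\mathbb E\langle G,U\rangle-R\,\mathbb E\tilde F(U)\le o(1).$$

Apply Lemma 4 conditionally on $D$, and use Lemma 3 for the exceptional values of $D$. It follows that $\mathbb E\|U\|_*\to0$ for each fixed $\beta$.

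*Step 4: the reserved rays.* By (4.5),

$$\sup_{u\in\mathcal B}\,\big(\langle G,u\rangle-RF_1(u)\big)\le\|U\|_*+R\|V\|_*.$$

The left side is nonnegative and does not involve $\beta$. By Step 3 and (4.2), its expectation tends to zero.

Condition on the labels and on all unreserved observations. Let $\hat\zeta$ be the reserved fraction. Apply (4.3) with $L=F_2$ and $J=\gamma_0RF_1$, where $\gamma_0\ge1$ is a large constant. By Lemma 3 we may take $\gamma=\gamma_0$ outside an event of probability $n^{-k}$, with $k$ as large as desired. That event contributes $o(1)$, because the quantities involved have polynomially bounded second moments. Thus

$$\mathbb E\sup_{u\in\mathcal B}\,\big(\hat\zeta\|u\|_1-F_2(u)-\gamma_0RF_1(u)\big)\to0.$$

The supremum is nonnegative, and $\hat\zeta\to\zeta$ in probability. With probability tending to one, therefore,

$$\gamma_0RF(u)\ge F_2(u)+\gamma_0RF_1(u)\ge\tfrac12\zeta\|u\|_1\quad\text{for all }u.$$

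This proves (4.4).

Without the further errors, the objective at $x$ exceeds its value at $x^*$ by at least $mF(wa^T(x-x^*))$. The further errors change each objective value by at most $\Lambda\sum|e_i'|$. The last assertion follows. ∎

**THEOREM 8.** *Let $d\ge3$, let the design be admissible, and let $n/m\to\alpha\in(\rho(\eta),\infty)$. With probability tending to one, $x^*$ is not a solution of (1.1).*

*Proof.* Suppose that $\Pr(F\ge0\text{ on }\mathcal E)\ge p_0>0$ along a subsequence. Below, constants in bounds of the form $C\beta$ and $C\sqrt\beta$ do not depend on $\beta$.

Put $\ell_i(t)=\sqrt{t^2+\beta^2}$ for a correct datum and $\ell_i(t)=-\theta_it$ for a spike. Let $U$ minimize

$$\frac1m\sum_i\ell_i(u(z_i))+\tfrac12\|u\|^2,$$

and put $\lambda_i=\ell_i'(U(z_i))$. Then

$$|\lambda_i|\le1,\qquad \frac1m\sum_i\lambda_i\varphi_i=-U. \tag{4.7}$$

Step 1 above applies again. It shows that $U$ is regular and that $\mathbb E(\Delta_j\lambda_i)^2\le C/(\beta^2m)$ for $j\ne i$, with $C$ independent of $\beta$.

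If $F\ge0$, comparison with $u=0$ gives $\frac12\|U\|^2+\langle V,U\rangle\le\beta$. By (4.2), $\|U\|^2\le C\beta$ with probability at least $p_0/2$. The Hamming bound of Step 1 also holds when whole observations are changed, so (3.1) applies to $\|U\|$. Since $\|U\|^2\le\|S\|$, we conclude that

$$\mathbb E\|U\|^2\le C\beta+o(1). \tag{4.8}$$

Let $p(z)=\mathbb E(\lambda_1^2\mid z_1=z)$. For small $\beta$ we have $\eta/2\le p\le1$. Put $Q=T_p^{-1}$. For a random field $W$, write $[W]^2=\mathbb E\langle W,QW\rangle$. Lemma 6 with $y_i=\lambda_i$ gives

$$[Z]^2=\frac{\operatorname{tr}(QT_p)}m+o(1)=\alpha+o(1).$$

By (4.7), $Z=-U-m^{-1}\sum_iW_i$, where $W_i=\mathbb E_i(\lambda_i\varphi_i)$. By (4.8) and symmetry,

$$[W_1]\ge\sqrt\alpha-C\sqrt\beta-o(1).$$

We replace $W_1$ by a regular field. Let $k=\lceil\beta^3m\rceil$ and

$$W=\mathbb E(W_1\mid O_{k+1},\dots,O_m)=\mathbb E\Big(\frac1k\sum_{i\le k}\lambda_i\varphi_i\ \Big|\ O_{k+1},\dots,O_m\Big).$$

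The Efron–Stein inequality and (3.3) give

$$\mathbb E\|W_1-W\|^2\le\sum_{j=2}^k\mathbb E(\Delta_j\lambda_1)^2\le C\beta.$$

Consequently

$$[W]\ge\sqrt\alpha-C\sqrt\beta-o(1). \tag{4.9}$$

Suppose a change in $O_{k+1},\dots,O_m$ moves $U$ to $U'$. Then $k^{-1}\sum_{i\le k}\lambda_i\varphi_i$ moves by at most

$$\frac m{k\beta}\,\|S_{\{1,\dots,k\}}\|\,\|U-U'\|.$$

Averaging over the first $k$ observations and using Lemma 3 gives the regularity bound for $W$. Reversing all the $g_i$ reverses all the $\lambda_i$, so $W$ is odd. Hence $\tilde W=QW$ is regular. It is also independent of $O_1$.

Let $v(z)=\mathbb E\tilde W(z)^2$. By (3.3), $\int v\,d\nu\le4/\eta^2$. There are two expressions for $[W]^2$:

$$[W]^2=\mathbb E\,[\lambda_1\tilde W(z_1)],\qquad [W]^2=\mathbb E\langle\tilde W,T_p\tilde W\rangle=\mathbb E\,[\lambda_1^2v(z_1)].$$

Therefore

$$[W]^2=\mathbb E\,[2\lambda_1\tilde W(z_1)-\lambda_1^2v(z_1)].$$

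For a spike, $\lambda_1=-\theta_1$ is centered and independent of $\tilde W(z_1)$. Spikes thus contribute at most $-\eta\int v\,d\nu+C\beta$. For a correct datum, the integrand is at most $\psi(\tilde W(z_1),z_1)$, where

$$\psi(t,z)=\max_{|\lambda|\le1}\big(2\lambda t-\lambda^2v(z)\big).$$

This function is even and 2-Lipschitz in $t$. Lemma 5 and (4.1) give

$$[W]^2\le\int\big\{(1-\eta)\,\mathbb EH_{\sqrt{v(z)}}(\xi)-\eta v(z)\big\}\,d\nu+C\beta+o(1)\le\rho(\eta)+C\beta+o(1).$$

For small $\beta$ this contradicts (4.9). ∎

Theorems 7 and 8, applied with the design (2.8), identify the optimal threshold.

**COROLLARY 9.** *Let $d\ge3$ and $n/m\to\alpha\in(0,\infty)$. If $\alpha<\rho(\eta)$, the design (2.8) with $0<\vartheta<\rho(\eta)/\alpha-1$ gives exact recovery with probability tending to one. If $\alpha>\rho(\eta)$, that probability tends to zero for every admissible design.*

Random signs are not needed for recovery from a linear number of rays.

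**THEOREM 10.** *Let $d\ge3$ and let the design be admissible. Suppose each datum is corrupted with probability $\eta<1/2$, independently of the others and of the rays. The corrupted values may be arbitrary. There is $c=c(d,\Lambda)>0$ such that recovery is exact with probability tending to one if $n/m\to\alpha$ and $0<\alpha\le c(1-2\eta)^2$.*

*Proof.* Let $\ell_i(t)=-|t|$ for corrupted data and $\ell_i(t)=|t|$ otherwise. The corresponding average $L$ satisfies $F\ge L$ and $\mathbb EL(u)=(1-2\eta)\|u\|_1$. Lemma 4 gives $\mathbb E\|G\|_*\le C$. By (4.3) and Lemma 3,

$$\mathbb E\sup_{\mathcal B}\,(\mathbb EL-L)\le C\sqrt\alpha+o(1).$$

For $u\in\mathcal B$, Hölder's inequality $\|u\|^6\le\|u\|_1^2\|u\|_4^4$ and (2.4) give $\|u\|^2\le Cn^{1-\delta}$. Hence $\|u\|_\infty\le Cn^{1-\delta/2}$. Both bounds are $o(m)$. Bousquet's inequality [5, Chapter 12] then shows that the supremum exceeds its mean by any fixed amount with probability $o(1)$. Take $c$ small. ∎

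## 5. Comparison with the Plane

The restriction $d\ge3$ is essential. A planar model that oscillates across a thin strip has a fixed part of its $l_1$ norm on a set of lines of measure $O(1/n)$. A local excess of spikes can therefore create such a strip in the solution.

**THEOREM 11.** *Let $d=2$, let the design be admissible, and let the spikes be as in §2. The probability of exact recovery tends to zero if $m=o(n\log n)$, and to one if $m/(n\log n)\to\infty$.*

*Proof.* For the first assertion we may assume $m\ge n$. Fix a smooth $\chi\ge0$ supported in $(0,1)$ with integral one. Let $\chi_h$ be the step function formed from its averages over the grid intervals. Their primitives $\Phi$ and $\Phi_h$ satisfy

$$|\Phi_h-\Phi|\le Ch^2,\qquad |\Phi_h'-\Phi'|\le Ch.$$

Choose $J=\lfloor N/3\rfloor$ disjoint strips of three consecutive rows. On the rows of strip $j$, let $f_j$ equal $-\chi_h,\ 2\chi_h,\ -\chi_h$ as functions of the horizontal coordinate. Let it vanish elsewhere, and put $u_j=wXf_j$.

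Consider a line at angle $\phi\in(0,\pi/2)$ to the horizontal. Up to sign, $\cos\phi\cdot Xf_j$ is a third difference of $\Phi_h$ with step $h\cot\phi$. Splitting $\Phi_h=\Phi+(\Phi_h-\Phi)$ gives

$$|Xf_j|\le C\big(\min\{1,(h/\phi)^3\}+h^2\big).$$

The lines that meet the strip at angle $\phi$ have measure at most $C(\phi+h)\,d\phi$. Integration gives $\|u_j\|_1\le Ch^2=C/n$.

Let $\mathcal Z_j$ be the set of lines that cross the square from left to right within the middle row of strip $j$. These sets are disjoint and have measure of order $h^2$. On $\mathcal Z_j$ we have $u_j\ge2/\Lambda$, while $u_k=0$ for $k\ne j$. Call a datum *special* if $\sigma_i=1$ and $z_i\in\bigcup_j\mathcal Z_j$.

Fix $A>1$. By Markov's inequality, with probability at least $1-1/A$, at least half of the strips satisfy

$$\sum_{i\text{ not special}}|u_j(z_i)|\le CAm/n.$$

Call these strips good. With probability tending to one, the number of special data is of order $Jm/n$.

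Condition on the set of special indices and on all other data. The special rays then fall independently into the sets $\mathcal Z_j$, with probabilities of order $1/J$. For fixed $A'$, the binomial formula shows that a given set receives more than $A'm/n$ of them with probability at least $e^{-Cm/n}=N^{-o(1)}$.

Multinomial counts are negatively associated. Hence some good strip receives that many with probability tending to one. If $A'$ is large enough in terms of $A$, then $F(u_j)<0$ for this strip. Letting $A\to\infty$ proves failure.

For the second assertion, classify the lines that avoid grid vertices according to how they separate these vertices. There are $O(N^4)$ classes. The arclength parameters at which a line crosses the vertical and the horizontal grid lines form two arithmetic progressions. Within a class, $a(z)$ and $\varphi_z$ therefore lie in subspaces of dimension at most four.

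By (2.3) and a Gaussian union bound,

$$\mathbb E\|G\|_*\le\mathbb E\|G\|_\infty\le C\sqrt{\log n}.$$

The matrix Chernoff inequality [28] gives $\mathbb E\|S\|\le C(1+n\log n/m)$. The comparison (4.3) holds for all $d$ and $m$, so

$$\mathbb E\sup_{u\in\mathcal B}\,\big((1-\eta)\|u\|_1-F(u)\big)\le C\sqrt{n\log n/m}\to0.$$

Markov's inequality completes the proof. ∎

## 6. Conclusion

For random straight rays and random spikes, the resistance of the $l_1$ solution depends on the dimension. In three or more dimensions, suitably distributed and weighted rays reach the threshold of a dense Gaussian matrix, and no admissible design passes it. In the plane, a logarithmic number of rays per cell is unavoidable.

For uniform rays with unit weights in dimension $d\ge3$, we have located the transition only between $\rho(\eta)/\kappa$ and $\rho(\eta)$. Curved rays are not covered. Neither are limited apertures, such as the vertical seismic profile of [21].
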